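# Throwing away data improves worst-class error whatever the tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Arjovsky, Chaudhuri and Lopez-Paz showed that subsampling the majority class lowers the worst-class error of a hard-margin SVM for several one-dimensional distributions. They traced this effect to the tails of the data. We prove that in high dimension no condition on the tails is needed. Take $n$ majority and $m\ge 3d$ minority examples in $\mathbb R^d$, with arbitrary spherically symmetric noise. The probability that the data are separable and subsampling fails to shrink the excess worst-class error by a factor $t\in(0,1]$ is at most $C\exp(-ct^2\min\{d,\log(n/m)\})$. The constants are universal, and the bound is optimal up to their values. In each fixed dimension, we also give a necessary and sufficient tail condition for an unbounded geometric gain.

## 1. Introduction

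Suppose that two classes are uniform on two touching balls, and that one class is sampled far more often than the other. A support vector machine can be trained on all the data (ERM), or after cutting the large class down to the size of the small one (SUB). Which choice gives the smaller worst-class error?

Existing theory suggests that the choice hardly matters. Arjovsky et al. (2022) prove that SUB wins on the line for Laplace, Gaussian and Fréchet noise, but find no advantage for uniform noise. Their multivariate discussion assumes that the SVM has nearly the right direction. Chaudhuri et al. (2023) prove a multivariate theorem, but it requires the majority sample to reach more than four times as far as the minority sample. This excludes the two balls.

Yet when the dimension and the imbalance are large, SUB divides the error in this example by at least $2^d$ with high probability.

**Contribution.** We analyze both the direction and the offset of the SVM, for all spherically symmetric noise.

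- Our main result (Theorem 3) is a finite-sample comparison of SUB and ERM. It assumes no moments, no extreme value type, and no particular distance between the class means. Theorem 4 gives a matching lower bound.
- In fixed dimension, Theorem 2 identifies exactly when SUB is closer to the optimal classifier than ERM by an unbounded factor. This holds for all Gumbel and Fréchet tails, however slowly $n/m$ diverges.
- For Gaussians, the error ratio $(n/m)^{1/12}$ of Arjovsky et al. improves to $(n/m)^{1/2}$, in every fixed dimension (Example 1).

*For spherical classes, large dimension and large imbalance suffice for subsampling to help, once the minority has a few examples per dimension.*

## 2. Learning setup

Let $\xi\in\mathbb R^d$ be spherically symmetric, and assume that its first coordinate has no atoms. For $d\ge2$, this only says that $\Pr(\xi=0)=0$. Let $e$ be the first basis vector, let $\mu>0$, and write
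$$p(s)=\Pr(\langle\xi,e\rangle>s).$$

Let $A$ and $D$ be independent samples of $m$ and $n\ge m$ independent copies of $\xi$. The minority examples are $-\mu e+\xi$ for $\xi\in A$. The majority examples are $\mu e-\xi$ for $\xi\in D$. Subsampling keeps a uniformly random subset $B\subseteq D$ of size $m$.

### 2.1. Training algorithm

Write $h_Z(w)=\max_{\xi\in Z}\langle\xi,w\rangle$. ERM uses the majority sample $X=D$, and SUB uses $X=B$. The gap between the classes in direction $w$ is
$$G_X(w)=2\mu w_1-h_A(w)-h_X(w),$$
a concave and positively homogeneous function.

Let $\mathrm{Sep}$ be the event that the full training set is strictly linearly separable. On this event, $G_X$ has a unique maximizer $w$ over the unit ball, with $|w|=1$ and $G_X(w)>0$. The hard-margin SVM thresholds $\langle w,\cdot\rangle$ at $\theta=\frac12(h_A(w)-h_X(w))$. Its boundary bisects a shortest segment between the convex hulls of the two classes (Bennett & Bredensteiner, 2000).

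### 2.2. Comparing the two solutions

The two class errors are $p(\mu w_1\pm\theta)$. The worst-class error is therefore $\mathrm{wce}=p(\mu-\Delta)$, where
$$\Delta=\mu(1-w_1)+|\theta|=\mu-\tfrac12G_X(w)-\min\{h_A(w),h_X(w)\}.\tag{1}$$
We call $\Delta$ the *deficit*. It counts errors in both direction and offset. The best linear classifier has deficit zero, so the excess worst-class error is
$$\mathrm{exc}=p(\mu-\Delta)-p(\mu).$$
The subscripts erm and sub distinguish the two solutions.

For $d\ge3$, a coordinate of a uniform point on a sphere has a density that is nonincreasing on $[0,\infty)$. Hence $p$ is convex there, and for $0<t\le1$,
$$\Delta_{\rm sub}\le t\Delta_{\rm erm}\ \text{ and }\ \Delta_{\rm erm}\le\mu\quad\Longrightarrow\quad \mathrm{exc}_{\rm sub}\le t\,\mathrm{exc}_{\rm erm}.\tag{2}$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

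## 3. Some extreme value theory

The tail function is $U(N)=\inf\{s:p(s)\le1/N\}$ for real $N>1$. It is strictly increasing, and $p(U(N))=1/N$. If the first coordinate of $\xi$ has extreme value index $\gamma$, then
$$\lim_{N\to\infty}\frac{U(\lambda N)-U(N)}{U(2N)-U(N)}=\frac{\lambda^\gamma-1}{2^\gamma-1},\tag{3}$$
where the right side means $\log_2\lambda$ when $\gamma=0$ (de Haan & Ferreira, 2006, Theorem 1.1.6). The Weibull, Gumbel and Fréchet types correspond to $\gamma<0$, $\gamma=0$ and $\gamma>0$.

The function $U$ describes maxima in a fixed direction. To handle the direction that the SVM selects, we use the stable compression argument of Bousquet et al. (2020).

**Lemma 1.** *Let $w$ be the SVM direction for $(A,X)$, and let $Z\in\{A,X\}$. For every $b$,*
$$\Pr(\mathrm{Sep},\ h_Z(w)\le b)\le\exp\big(2d-|Z|\,p(b)/4\big).$$

*Proof.* The bound is trivial if $|Z|<2d$. Otherwise, split $Z$ into $2d$ fixed blocks, each of size at least $|Z|/(4d)$.

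The endpoint of the shortest segment in the hull of this class lies on a supporting hyperplane. It is thus a convex combination of at most $d$ examples. So there are $d$ blocks whose removal leaves $w$ unchanged.

For any fixed choice of $d$ blocks, the direction trained without them is independent of their points, which number at least $|Z|/4$. All these points have projection at most $b$ with probability at most $e^{-|Z|p(b)/4}$. There are at most $4^d$ choices of blocks. ∎

## 4. Results for fixed dimension

**Theorem 1.** *Let $d\ge1$, $0<\delta<1$ and $\nu=8d+4\log(1/\delta)<m$. With probability at least $1-6\delta$, either the data are not separable or*
$$\Delta_{\rm sub}\le U(m/\delta)-U(m/\nu),\qquad \Delta_{\rm erm}\ge\tfrac12\big(U(n/\nu)-U(m/\delta)\big).$$

Neither bound involves $\mu$. Together they lead to an exact criterion.

**Theorem 2.** *Fix the dimension and the noise distribution. The following are equivalent.*

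1. *For every $t>0$, $\ \sup_{\mu>0}\Pr(\mathrm{Sep},\ \Delta_{\rm sub}\ge t\Delta_{\rm erm})\to0$ as $\min\{m,n/m\}\to\infty$.*
2. *$\dfrac{U(\lambda N)-U(N)}{U(2N)-U(N)}\to\infty$ as $\min\{N,\lambda\}\to\infty$.*

*These conditions hold for all Gumbel and Fréchet tails, and fail for all Weibull tails.*

**Example 1: Gaussian.** Let $\xi\sim N(0,I_d)$, and fix $d,\epsilon,\delta$. Take the regime of Theorem 4 of Arjovsky et al.: $\mu=U(n/\epsilon)$, $m\ge n^{1/4}$ and $n$ large. A union bound gives $\Pr(\mathrm{Sep})\ge1-2\epsilon$.

Put $u_0=U(m/\nu)$, $u_1=U(m/\delta)$ and $u_2=U(n/\nu)$. These numbers and $\mu$ all have order $\sqrt{\log n}$, and the Gaussian hazard rate at $s\ge0$ lies in $[s,s+1]$. Hence $u_1-u_0$ and $\mu-u_2$ are $O(1/\sqrt{\log n})$, and shifts of this size change $p$ by bounded factors. By Theorem 1 and the log-concavity of $p$, with probability at least $1-2\epsilon-6\delta$,
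$$\mathrm{wce}_{\rm sub}\lesssim\frac1n,\qquad \mathrm{wce}_{\rm erm}\gtrsim p\Big(\frac{u_1+u_2}2\Big)\ge\sqrt{p(u_1)p(u_2)}\gtrsim\frac1{\sqrt{mn}}.$$
Here the implied constants depend on $d,\epsilon,\delta$.

## 5. Results for high dimensions

In fixed dimension, the tails decide whether the gain is unbounded. Once the dimension grows, they no longer do. Define
$$\kappa=\min\{d,\ \log(n/m)\}.$$

**Theorem 3 (Main result).** *Let $n\ge m\ge3d$, $\mu>0$ and $0<t\le1$. For every spherically symmetric noise distribution as in Section 2, with probability at least*
$$1-Ce^{-ct^2\kappa},$$
*either the data are not separable or*
$$\Delta_{\rm sub}<t\,\Delta_{\rm erm},\qquad \Delta_{\rm erm}\le\mu,\qquad \mathrm{exc}_{\rm sub}\le t\,\mathrm{exc}_{\rm erm}.$$

The noise distribution may depend on $d,m,n$ and $\mu$ in any way. The imbalance needed for a given confidence does not grow with $d$. At fixed confidence and large $\kappa$, the guaranteed gain has order $\sqrt\kappa$.

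The dependence on $t$, $d$ and $n/m$ is optimal.

**Theorem 4.** *Let $d\ge2$, $m\ge2$, $n\ge2m$ and $0<t\le1$. There are a spherically symmetric noise distribution and $\mu>0$ such that*
$$\Pr(\mathrm{Sep},\ \mathrm{exc}_{\rm sub}>t\,\mathrm{exc}_{\rm erm})\ge ce^{-Ct^2\kappa}.$$

**Example 2: Uniform.** Let $\xi$ be uniform on the unit ball, with $\mu=1$ and $m\ge3d$. The data are almost surely separable. For $0\le\Delta\le1$, the error $p(1-\Delta)$ is proportional to $\int_0^\Delta(v(2-v))^{(d-1)/2}dv$. A change of variables gives $p(1-\Delta/8)\le2^{-d}p(1-\Delta)$. Theorem 3 with $t=1/8$ now yields
$$\mathrm{wce}_{\rm sub}\le2^{-d}\,\mathrm{wce}_{\rm erm}$$
with probability at least $1-Ce^{-c\kappa}$.

**Example 3: Too few minority examples.** Theorem 3 needs some hypothesis relating $m$ to $d$. Fix $m\ge2$, $n\ge2m$ and $\mu=1/2$, and let $d\to\infty$. Let $|\xi|=1/d$ with probability $1/m$, and $|\xi|=1$ otherwise.

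With probability at least $(1-\exp(-1))^2/4$, both $A$ and $D\setminus B$ contain a short vector, while $B$ does not. The long vectors become orthonormal and orthogonal to $e$. The shortest segment between the hulls is then $e+o(1)$ for ERM, and $e-\frac1m\sum_{\xi\in B}\xi+o(1)$ for SUB. So $\Delta_{\rm erm}\to0$, while $\Delta_{\rm sub}$ stays bounded away from zero. ERM wins with constant probability, however large $n/m$ is.

### 5.1. Reduction to a scalar statistic

Theorem 1 loses a factor of order $d$ in the sample sizes, so it cannot give Theorem 3. Instead, we measure how far the SVM must rotate to avoid the points beyond a given level.

Write $\xi=(x,z)\in\mathbb R\times\mathbb R^{d-1}$. For $b\ge0$ and $y>0$, define
$$S_Z(b)=\sum_{(x,z)\in Z}\frac{(x-b)_+^2}{|z|^2},\qquad \ell_Z(y)=\min\{b\ge0:S_Z(b)\le y\}.$$
The next lemma says, roughly, that lowering $h_Z$ to the level $\ell_Z(y)$ takes a rotation of squared angle comparable to $y$.

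**Lemma 2.** *There are universal constants $y_0\in(0,1/4]$ and $C_1\ge1$ with the following property. Let $m\ge3d$, $0<y\le y_0$ and $X\in\{B,D\}$. With probability at least $1-Ce^{-cd}$:*

*(i) Every $w$ with $|w|\le1$ and $w_1\ge1-y/16$ satisfies $h_Z(w)\ge w_1\ell_Z(y)$ for both $Z\in\{A,X\}$.*

*(ii) Some $w^*$ with $|w^*|\le1$ and $w^*_1\ge1-C_1y$ satisfies $h_Z(w^*)\le\ell_Z(y)$ for both $Z\in\{A,X\}$.*

The second ingredient replaces the tail assumption. Every spherical distribution is a mixture of spheres, and the marginal tail of a high-dimensional sphere cannot drop abruptly. We find a scale $\sigma$ for which $\Delta_{\rm sub}=O(\sigma)$. We then show that the additional majority examples move the level $\ell_D$ outward by a large multiple of $\sigma$.

## 6. Related work

The closest results are those of Arjovsky et al. (2022) and their extension by Chaudhuri et al. (2023). The latter covers general Gumbel tails on the line. Its multivariate theorem assumes that directional maxima concentrate, and that a high order statistic of the majority exceeds four times the typical minority maximum. For Gaussians, this requires roughly $n>m^{16}$. Its conclusion orders the two errors without bounding their ratio.

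For Gaussian mixtures, Kammoun & Alouini (2020), Kini et al. (2021) and Lyu et al. (2025) derive precise SVM asymptotics when the dimension is proportional to the sample size. Loffredo et al. (2024) and Takahashi (2024) study undersampling with the replica method. These works give finer predictions for particular models, whereas Theorem 3 is uniform over radial distributions. Chatterji et al. (2022) prove that undersampling is minimax optimal in a different, nonparametric setting.

Two ideas in our proofs, besides the compression argument, have earlier sources. The statistic $S_Z$ is an empirical, radially weighted form of the squared overshoot in Gardner's (1988) capacity formula. Bounding the volume of an intersection of slabs by Šidák's lemma is a technique of Gluskin (1989).

## 7. Conclusions

For separable spherical classes with $m\ge3d$, the benefit that subsampling guarantees is governed by the single number $\min\{d,\log(n/m)\}$. Tail assumptions are needed for an unbounded gain only when the dimension stays bounded. We have not optimized the constants, and the results do not address soft margins or anisotropic noise.

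## References

- Arjovsky, M., Chaudhuri, K., and Lopez-Paz, D. Throwing away data improves worst-class error in imbalanced classification. arXiv:2205.11672v1, 2022.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Bennett, K. P. and Bredensteiner, E. J. Duality and geometry in SVM classifiers. ICML, 2000.
- Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- Chatterji, N. S., Haque, S., and Hashimoto, T. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv, 2022.
- Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. Why does throwing away data improve worst-group error? ICML, 2023.
- de Haan, L. and Ferreira, A. *Extreme Value Theory: An Introduction*. Springer, 2006.
- Gardner, E. The space of interactions in neural network models. *J. Phys. A*, 1988.
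- Gluskin, E. D. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.
- Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Kammoun, A. and Alouini, M.-S. On the precise error analysis of support vector machines. arXiv:2003.12972, 2020.
- Khatri, C. G. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.*, 1967.
- Kini, G. R., Paraskevas, O., Oymak, S., and Thrampoulidis, C. Label-imbalanced and group-sensitive classification under overparameterization. arXiv:2103.01550, 2021.
- Loffredo, E., Pastore, M., Cocco, S., and Monasson, R. Restoring balance: principled under/oversampling of data for optimal classification. arXiv:2405.09535, 2024.
- Lyu, J., Zhou, K., and Zhong, Y. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.
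- Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
- Takahashi, T. A replica analysis of under-bagging. arXiv:2404.09779, 2024.
- Wendel, J. G. A problem in geometric probability. *Math. Scand.*, 1962.

## A. Proofs for fixed dimension

*Proof of Theorem 1.* Let $w^0$ be a maximizer of $2\mu w_1-h_D(w)$ on the unit sphere, chosen as a function of $D$ alone. Since $w^0$ is independent of $A$, each of $h_A(w^0)$, $h_A(e)$ and $h_B(e)$ exceeds $U(m/\delta)$ with probability at most $\delta$. By Lemma 1, each of the inequalities
$$h_A(w_{\rm sub})>U(m/\nu),\qquad h_B(w_{\rm sub})>U(m/\nu),\qquad h_D(w_{\rm erm})>U(n/\nu)$$
fails on $\mathrm{Sep}$ with probability at most $\delta$. Exclude these six events.

The bound on $\Delta_{\rm sub}$ follows from (1) and $G_B(w_{\rm sub})\ge G_B(e)$. For ERM, the inequality $G_D(w_{\rm erm})\ge G_D(w^0)$ and the definition of $w^0$ give $h_A(w_{\rm erm})\le h_A(w^0)$. Now use $2\Delta_{\rm erm}\ge h_D(w_{\rm erm})-h_A(w_{\rm erm})$. ∎

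We will twice need the limit of large $\mu$. Fix the noise vectors, let $R_{\max}$ be their largest norm, and put $M_Z=h_Z(e)$. For large $\mu$ the data are separable, and $G_X(w)\ge G_X(e)$ gives $\mu|w-e|^2\le2R_{\max}|w-e|$. Thus $w\to e$ and $\mu(1-w_1)\to0$, so
$$\Delta\to\tfrac12|M_A-M_X|\qquad\text{as }\mu\to\infty.\tag{4}$$

*Proof of Theorem 2.* Assume condition 2 and fix $\delta$. The difference $U(m/\delta)-U(m/\nu)$ is at most the sum of the increments $U(2N_j)-U(N_j)$, where $N_j=2^jm/\nu$ and $0\le j<\lceil\log_2(\nu/\delta)\rceil$. Each increment is $o(U(n/\nu)-U(m/\nu))$. So the ratio of the two bounds in Theorem 1 tends to zero. Since $\delta$ is arbitrary, condition 1 follows.

If condition 2 fails, there are $K\ge1$ and sequences $N,\lambda\to\infty$ with
$$U(\lambda N)-U(N)\le K\big(U(2N)-U(N)\big).$$
Take $m=\lceil N\rceil$ and $n=\lceil\lambda N\rceil$. The three events
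$$M_B\le U(N),\qquad M_{D\setminus B}\le U(\lambda N),\qquad U(2N)<M_A\le U(\lambda N)$$
are independent, and their probabilities have positive limits. On their intersection, $M_A>M_B$ and $|M_A-M_D|\le K(M_A-M_B)$. By (4), condition 1 fails for $t=1/(2K)$.

The ratio in condition 2 is increasing in $\lambda$, and the limit in (3) is unbounded in $\lambda$ exactly when $\gamma\ge0$. This gives the last assertion. ∎

## B. Proofs for spherical tails

In Appendices B–D, we assume that $d$ exceeds a large universal constant. Otherwise Lemma 2 and Theorem 3 hold trivially. Define
$$Y(b)=\frac{(x-b)_+^2}{|z|^2},\qquad H(b,y)=\mathbb E\min\{1,Y(b)/y\}.$$
Let $\Lambda=|Z|H(b,y)$. Markov's and Chernoff's inequalities, applied to the sum over $Z$ of $\min\{1,Y(b)/y\}$, give
$$\Pr(S_Z(b)>y)\le\Lambda,\qquad \Pr(S_Z(b)<\Lambda y/2)\le e^{-\Lambda/8}.\tag{5}$$
Write $p_R$ and $H_R$ for $p$ and $H$ conditioned on $|\xi|=R$. Both vanish for $b\ge R$.

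**Lemma 3.** *Let $s=b/R\in[0,1)$, and put*
$$f(s)=\frac{(1-s^2)^{(d-1)/2}}{\sqrt{1+ds^2}},\qquad q(s)=\frac{1-s^2}{d(1+ds^2)}.$$
*Then $p_R(b)\asymp f(s)$ and $H_R(b,y)\asymp f(s)\min\{1,q(s)/y\}$.*

*Proof.* The density of $r=x/R$ is comparable to $\sqrt d\,(1-r^2)^{(d-3)/2}$. On $r>s$, substitute $W=d(r^2-s^2)/(1-r^2)$. The resulting density on $W>0$ is comparable to
$$(1-s^2)^{(d-1)/2}\,(1+W/d)^{-d/2}\,(ds^2+W)^{-1/2}.$$
Since $r\le r+s\le2r$, we also have
$$Y(b)=\frac{(r-s)^2}{1-r^2}\asymp\frac{(1-s^2)W^2}{d(ds^2+W)}.$$

On $1\le W\le2$, the density is comparable to $f(s)$ and $Y(b)\asymp q(s)$. This proves the lower bounds.

For all $W>0$, we have $ds^2+W\ge(1+ds^2)\min\{1,W\}$. Hence $Y(b)\le Cq(s)(1+W)^2$, and the density is at most $Cf(s)(1+W/10)^{-5}\min\{1,W\}^{-1/2}$. Integrating proves the upper bounds. ∎

Now let $b<R$ and $b'\ge b$, and put $\zeta=(b'^2-b^2)/(R^2-b^2)$. Passing from $b$ to $b'$ multiplies $1-s^2$ by $1-\zeta$. It multiplies $1+ds^2$ by a number in $[1,1+d\zeta]$. Lemma 3 therefore gives
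$$p_R(b')\le Ce^{-d\zeta/4}p_R(b),\qquad H_R(b',y)\le Ce^{-d\zeta/4}H_R(b,y),\tag{6}$$
$$H_R(b',y)\ge ce^{-3d\zeta}H_R(b,y)\qquad\text{if }\zeta\le\tfrac12.\tag{7}$$

**Lemma 4.** *For every noise distribution and every $b\ge0$:*

*(a) $H(b,y)\le Cp(b)/(dy)$.*

*(b) $p((1+\tau)b)\le CH(b,\tau/d)$ for $0<\tau\le1$.*

*(c) $H(b,y)\le CH((1+4y)b,y)+Cp(b)/d$ for $y\le1/4$.*

*(d) Let $\sigma>0$, $L\ge1$ and $0<\delta\le1/2$, with $L^2\log(1/\delta)\le cd$. If $H(b+\sigma,y)\ge\delta^2H(b,y)$, then $H(b+L\sigma,y)\ge\delta^{CL^2}H(b,y)$.*

*Proof.* It suffices to prove (a)–(c) for a fixed radius $R>b$. Put $\omega=s^2/(1-s^2)$, so that $1/(dq)=1+(d+1)\omega$.

(a) Use Lemma 3 and $q\le1/d$.

(b) By (6), the left side is at most $Cf(s)e^{-d\tau\omega/2}$. By Lemma 3, $H_R(b,\tau/d)\ge cf(s)/(1+2d\tau\omega)$. The claim follows.

(c) If $d\omega y\ge1$, then $q\le y/d$, so $H_R(b,y)\le Cp_R(b)/d$. Otherwise, $b'=(1+4y)b$ has $\zeta\le12y\omega\le12/d$, and (7) applies.

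(d) Let $\mathcal R$ be the set of radii $R>b$ with $H_R(b+\sigma,y)\ge\frac12\delta^2H_R(b,y)$. The other radii contribute at most $\frac12\delta^2H(b,y)$ to $H(b+\sigma,y)$. Hence
$$\mathbb E[H_R(b,y);\,\mathcal R]\ge\mathbb E[H_R(b+\sigma,y);\,\mathcal R]\ge\tfrac12\delta^2H(b,y).$$
For $R\in\mathcal R$, (6) shows that $b'=b+\sigma$ has $d\zeta\le C\log(1/\delta)$. Replacing $\sigma$ by $L\sigma$ multiplies $\zeta$ by at most $L^2$, which keeps it at most $1/2$. Apply (7) and integrate over $\mathcal R$. ∎

## C. Proof of the reduction

Let $k=d-1$, and let $g$ be a standard Gaussian vector in $\mathbb R^k$. Recall that $(\mathbb E|g|)^2\ge k-1$. For a convex body $T\subset\mathbb R^k$ symmetric about the origin, write $W(T)=\mathbb E\max_{u\in T}\langle g,u\rangle$. We use four classical facts.

- **Wendel (1962).** The convex hull of $N$ independent copies of $\xi$ misses the origin with probability $\Pr(\mathrm{Bin}(N-1,\frac12)\le d-1)$.
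- **Khatri (1967), Šidák (1967).** For every slab $V$ symmetric about the origin, $\Pr(g\in T\cap V)\ge\Pr(g\in T)\Pr(g\in V)$.
- **Urysohn's inequality.** If $T$ has the volume of a ball of radius $r$, then $W(T)\ge r\,\mathbb E|g|$.
- **Gordon (1985).** If $T$ lies in the centered ball of radius $r$ and $\Gamma$ is a $j\times k$ standard Gaussian matrix, then $\mathbb E\min_{|\lambda|=1}\max_{u\in T}\langle\lambda,\Gamma u\rangle\ge W(T)-r\sqrt j$.

Since $m\ge3d$, the first fact shows that with probability at least $1-2e^{-d/6}$,
$$h_A,\ h_B,\ h_D\ge0\quad\text{everywhere}.\tag{8}$$

Index the noise vectors as $(x_i,z_i)$, and put $v_i=z_i/|z_i|$. Given all the pairs $(x_i,|z_i|)$, the $v_i$ are independent and uniform on the unit sphere of $\mathbb R^k$. Let $\chi_i$ be further independent copies of $|g|$, so that the vectors $\chi_iv_i$ are independent standard Gaussians.

*Proof of Lemma 2(i).* Put $\ell=\ell_Z(y)$. If $\ell=0$, use (8). Otherwise, the numbers $\lambda_i=(x_i-\ell)_+/|z_i|$ for the points of $Z$ satisfy $\sum_i\lambda_i^2=y$.

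Condition on the pairs $(x_i,|z_i|)$. Jensen's inequality in the $\chi_i$ gives
$$\mathbb E\exp\Big(\frac{(\mathbb E|g|)^2}{4y}\Big|\sum_i\lambda_iv_i\Big|^2\Big)\le\mathbb E\exp(|g|^2/4)=2^{k/2}.$$
So $|\sum_i\lambda_iv_i|\le2\sqrt y$, except with probability $Ce^{-cd}$.

Suppose that $w=(w_1,u)$ is as in the statement and $h_Z(w)<w_1\ell$. Then $w_1(x_i-\ell)+|z_i|\langle v_i,u\rangle<0$ for every $i$. Multiplying by $\lambda_i/|z_i|$ and summing gives $w_1y<2\sqrt y\,|u|$. Thus $|u|^2>w_1^2y/4>y/8$. This contradicts $|u|^2\le1-w_1^2\le y/8$. ∎

*Proof of Lemma 2(ii).* Let $\varepsilon\in(0,1)$ be a small universal constant, to be fixed in Steps 3 and 4. The constants multiplying $\varepsilon$ below do not depend on it. We choose $y_0$ afterwards, so that the numbers $\tau$ and $\eta$ below are less than one.

*Step 1: raise the levels slightly.* For $Z\in\{A,X\}$, choose $b_Z>0$ with $|Z|p(b_Z)=\varepsilon d$. By Lemma 4(b) and (5),
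$$S_Z\big(b_Z/(1+\tau)\big)\ge c\varepsilon\tau,$$
except with probability $e^{-c\varepsilon d}$. Take $\tau=Cy/\varepsilon$, so that the right side exceeds $y$. Then
$$a_Z:=\max\{b_Z,\ell_Z(y)\}\le(1+\tau)\,\ell_Z(y).$$

Put $\eta=80\sqrt y$ and $\rho=\sqrt{1-\eta^2}$. For each point of $Z$, put $r_i=(a_Z-\rho x_i)/|z_i|$. It suffices to find $u\in\mathbb R^k$ with
$$|u|\le\eta,\qquad \langle v_i,u\rangle\le r_i\quad\text{for all points of }A\text{ and }X.\tag{9}$$
Indeed, $w^*=(\rho,u)/(1+\tau)$ then has the required properties.

*Step 2: count the constraints.* Since $a_Z\ge\ell_Z(y)\ge0$ and $\rho\le1$,
$$\sum_i\min\{r_i,0\}^2\le S_A(a_A)+S_X(a_X)\le2y.\tag{10}$$

Let $Q(s)$ be the probability that the first coordinate of $v_i$ exceeds $s$. Each $Q(r_i/\eta)$ is at most $Q\big((b_Z-\rho x_i)/(\eta|z_i|)\big)$. These upper bounds are independent variables in $[0,1]$. By spherical symmetry, their means are $p(b_Z)$. Chernoff's inequality gives
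$$\sum_iQ(r_i/\eta)\le4\varepsilon d,\tag{11}$$
except with probability $e^{-c\varepsilon d}$. Lemma 3 in dimension $k$ also gives
$$Q(s)\ge ce^{-2ks^2}\qquad\text{for }0\le s\le\tfrac12.\tag{12}$$
Therefore the set $J=\{i:r_i<\eta/\sqrt k\}$ has at most $C\varepsilon d$ elements. From now on, condition on all the pairs $(x_i,|z_i|)$ and on the $v_i$ with $i\notin J$.

*Step 3: the constraints outside $J$ leave a large body.* Let
$$T=\{u:\ |u|\le\eta/2,\ \ |\langle v_i,u\rangle|\le r_i\text{ for all }i\notin J\}.$$
The vector $\tilde g=\eta g/(4\sqrt k)$ lies in the ball of radius $\eta/2$ with probability at least $3/4$. Constraints with $r_i\ge\eta/2$ are redundant. For the other $i\notin J$, (12) gives
$$\Pr(|\langle v_i,\tilde g\rangle|>r_i)\le e^{-8kr_i^2/\eta^2}\le\min\{e^{-8},\,CQ(r_i/\eta)\}.$$
By the Khatri–Šidák inequality and (11), $\Pr(\tilde g\in T)\ge\frac34e^{-C\varepsilon d}\ge e^{-k}$ for small $\varepsilon$.

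The density of $\tilde g$ is at most $(8k/(\pi\eta^2))^{k/2}$, and the unit ball has volume at most $(2\pi/k)^{k/2}e^{k/2}$. So $T$ has at least the volume of a ball of radius $\eta e^{-3/2}/4\ge\eta/18$. Urysohn's inequality gives $W(T)\ge\eta\sqrt k/20$.

*Step 4: satisfy the constraints in $J$.* If $J$ is empty, take $u=0$. Otherwise, let $\Gamma$ be the matrix with rows $\chi_iv_i$ for $i\in J$. It is conditionally a standard Gaussian matrix.

For small $\varepsilon$, Gordon's inequality shows that $\min_{|\lambda|=1}\max_{u\in T}\langle\lambda,\Gamma u\rangle$ has mean at least $\eta\sqrt k/30$. This quantity is $\eta/2$-Lipschitz in $\Gamma$. By Gaussian concentration, it is at least $\eta\sqrt k/40=2\sqrt{ky}$, except with probability $e^{-cd}$. The convex set $\Gamma T$ then contains the centered ball of radius $2\sqrt{ky}$.

By Jensen's inequality, a convex combination $V$ of the $\chi_i^2$ satisfies $\mathbb E\exp(V/4)\le2^{k/2}$. Hence $V\le2k$, except with probability $e^{-cd}$. By (10), the vector $(\chi_i\min\{r_i,0\})_{i\in J}$ then has norm at most $2\sqrt{ky}$. It therefore equals $\Gamma u$ for some $u\in T$, and this $u$ satisfies (9). ∎

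## D. Proof of the main result

*Proof of Theorem 3.* Set
$$K=2C_1+4,\qquad C_2=\max\{16K^2,\ 32K/y_0\},\qquad \delta=e^{-c_0t^2\kappa},$$
where $c_0$ is a sufficiently small universal constant. We show that the conclusion fails with probability at most $C\delta$. We may thus assume that $\delta$ is below any prescribed universal constant.

Since $\kappa\le d$ and $c_0$ is small, events of probability $Ce^{-cd}$ have probability at most $C\delta$. We discard a bounded number of events of probability at most $C\delta$, starting with the failure of (8).

*Step 1: choose a scale.* Define $a(y)=\min\{b\ge0:mH(b,y)\le\delta\}$. The function $H$ is jointly continuous, and it is strictly decreasing in $b$ wherever it is positive. So $a(y)$ is continuous. Since $H(b,y)\uparrow p(b)$ as $y\downarrow0$, we have $a(y)\uparrow U(m/\delta)>0$. Thus both inequalities
$$a(y)>\mu y,\qquad mH(a(y)-\mu y,\,y)<1/\delta$$
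hold for small $y$, and the first fails for large $y$.

Fix the first $y$ at which either inequality fails, and write $a=a(y)$ and $\sigma=\mu y$. These numbers are deterministic. They satisfy
$$a\ge\sigma,\qquad mH(a,y)=\delta,\qquad mH(a-\sigma,y)\le1/\delta,\tag{13}$$
and the last inequality is an equality unless $a=\sigma$. By (5), we may assume that
$$\ell_A(y)\le a,\qquad \ell_B(y)\le a.\tag{14}$$

*Step 2: the full majority sample reaches much further.* Apply Lemma 4(d) with $b=a-\sigma$ and $L=1+C_2/t$. Its hypotheses hold by (13), and because $L^2\log(1/\delta)\le4C_2^2c_0\kappa$. For small $c_0$, we obtain
$$nH(a+C_2\sigma/t,\,y)\ge\frac nm\,\delta^{1+CL^2}\ge e^{\kappa/2}\ge\max\Big\{\frac1\delta,\ \frac1{t\sqrt{c_0}}\Big\}.\tag{15}$$
The last step uses $e^{\kappa/2}\ge\sqrt\kappa$ and $c_0t^2\kappa\ge1$.

Suppose first that $y\ge2t/C_2$. Then $a+C_2\sigma/t\ge2\mu$. Lemma 4(a) and (15) give $np(2\mu)\ge cd/(C_2\sqrt{c_0})\ge12d$. Under (8), separability forces $h_D(w_{\rm erm})<2\mu$. By Lemma 1, this has probability at most $e^{-d}$, and the theorem follows.

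We may therefore assume that $y<2t/C_2$, so that
$$y':=16Ky/t\le y_0.$$
By (5) and (15), $S_D(a+C_2\sigma/t)\ge y/(2t\sqrt{c_0})>y'$, except with probability $e^{-1/(8\delta)}\le8\delta$. Together with (14) and $y'\ge y$, this gives
$$\ell_D(y')-\ell_A(y')\ge C_2\sigma/t\ge K\mu y'.\tag{16}$$
For the remaining steps, assume that $\mathrm{Sep}$ holds.

*Step 3: $\Delta_{\rm sub}\le K\sigma$.* Lemma 2(ii) and (14) provide $w^*$ in the unit ball with $w_1^*\ge1-C_1y$ and
$$G_B(w_{\rm sub})\ge G_B(w^*)\ge2(\mu-a)-2C_1\sigma.\tag{17}$$
By (1), and since $C_1+1+K/2\le K$, it is enough to show that
$$h_Z(w_{\rm sub})\ge a-\sigma-K\sigma/2\qquad\text{for }Z\in\{A,B\}.\tag{18}$$
If $a=\sigma$, this follows from (8). Otherwise $mH(a-\sigma,y)=1/\delta$, and there are two cases.

*Case $a\ge\mu/2$.* The level $b=a-\sigma$ is at least $\mu/4$, so $(1+4y)b\ge a$. Lemma 4(c) gives $1/\delta\le C\delta+Cmp(b)/d$. Since $\delta$ is small, $mp(b)\ge12d$. Lemma 1 then gives (18), except with probability $2e^{-d}$.

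*Case $a<\mu/2$.* By (5), we may assume that $S_Z(a-\sigma)\ge y/(2\delta)>16Ky$ for both $Z\in\{A,B\}$. Apply Lemma 2(i) with parameter $16Ky\le y_0$. It yields
$$h_Z(w)\ge w_1(a-\sigma)\qquad\text{whenever }|w|\le1\text{ and }w_1\ge1-Ky.\tag{19}$$
In particular, every $w$ in the unit ball with $w_1=1-Ky$ satisfies
$$G_B(w)\le2(1-Ky)(\mu-a+\sigma)\le2(\mu-a)+(2-K)\sigma<G_B(w^*),$$
where the last step uses (17). By concavity, no such $w$ lies on the segment from $w^*$ to $w_{\rm sub}$. Hence the first coordinate of $w_{\rm sub}$ exceeds $1-Ky$. Now (19) and $a<\mu/2$ give (18).

*Step 4: $\Delta_{\rm erm}>K\sigma/t$.* Assume both conclusions of Lemma 2 for $X=D$ with parameter $y'$. Write $w=w_{\rm erm}$ and $\ell_Z=\ell_Z(y')$. Suppose, for a contradiction, that $\Delta_{\rm erm}\le K\sigma/t=\mu y'/16$.

Then $w_1\ge1-y'/16$, so Lemma 2(i) gives $h_D(w)\ge w_1\ell_D$. Since $G_D(w)>0$ and $h_A(w)\ge0$, it follows that $\ell_D<2\mu$. Therefore
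$$h_D(w)\ge\ell_D-\mu y'/8.$$
Comparing $G_D(w)$ with its value at the vector from Lemma 2(ii) gives
$$h_A(w)+h_D(w)\le\ell_A+\ell_D+2C_1\mu y'.$$
Combining these two bounds with (16),
$$2\Delta_{\rm erm}\ge h_D(w)-h_A(w)\ge\ell_D-\ell_A-\big(2C_1+\tfrac14\big)\mu y'>3\mu y'.$$
This is the desired contradiction.

Steps 3 and 4 give $\Delta_{\rm sub}<t\Delta_{\rm erm}$. Equations (1) and (8) give $\Delta_{\rm erm}\le\mu$. The comparison of excess errors follows from (2). ∎

## E. Proof of the lower bound

*Proof of Theorem 4.* First let $|\xi|=1$ with probability $1/m$, and $\xi=0$ otherwise. We remove the atom at the end. Put
$$s_0=\min\Big\{1,\sqrt{6\log(n/m)/d}\Big\},\qquad s=\frac{ts_0}{1+t}\le\frac12,$$
so that $ds^2\le6t^2\kappa$. Recall that $M_Z=h_Z(e)$, and consider three independent events.

- All vectors of $B$ are zero. This has probability $(1-1/m)^m\ge1/4$.
- $M_A>s$. This has probability at least $ce^{-2ds^2}\ge ce^{-12t^2\kappa}$, by (12) in dimension $d$. That estimate also holds for bounded $d\ge2$, after decreasing $c$.
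- $0<M_{D\setminus B}\le s_0$. This maximum is positive with probability at least $1-e^{-1/2}$. If $s_0<1$, a cap of the unit sphere at height $s_0$ has measure at most $e^{-ds_0^2/2}$ (Ball, 1997, Lemma 2.2). The maximum thus exceeds $s_0$ with probability at most $(m/n)^2\le1/4$. So the event has probability at least $1/8$.

On their intersection,
$$|M_A-M_B|=M_A>t\,|M_A-M_D|.$$
This is immediate if $M_D\le M_A$. Otherwise it follows from $t(s_0-s)=s$.

We now make three perturbations. Because the inequality is strict, each retains a fixed fraction of the probability.

First, replace the radius $0$ by a sufficiently small positive radius. Second, take $\mu$ large. By (4), the data are then separable, $\Delta_{\rm sub}>t\Delta_{\rm erm}$, and both deficits are less than $\mu-1$.

Third, mix the noise with $N(0,\varsigma^2I_d)$, giving this component weight $\alpha=1/(2(m+n))$. With probability at least $1/2$, no training point comes from it. Since $\mu-\Delta>1$, only this component contributes to the test errors. With $\Phi$ the standard normal distribution function,
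$$\varsigma\cdot\mathrm{exc}=\varsigma\alpha\Big[\Phi\Big(\frac\mu\varsigma\Big)-\Phi\Big(\frac{\mu-\Delta}\varsigma\Big)\Big]\longrightarrow\frac{\alpha\Delta}{\sqrt{2\pi}}\qquad\text{as }\varsigma\to\infty.$$
For large $\varsigma$, we conclude that the data are separable and $\mathrm{exc}_{\rm sub}>t\,\mathrm{exc}_{\rm erm}$ with probability at least $ce^{-12t^2\kappa}$. ∎
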